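# Finite Sample Limits for Continuous-time Linear Systems: System Identification under Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Brownian noise, a stable continuous-time linear system can be identified to accuracy $T^{-1/2}$ from $O(T)$ samples in time $T$, and more samples cannot improve this worst-case rate. Zhou, Li and Zhang, who established this, asked what happens under deterministic or adversarial disturbances. We answer the question for stable systems of controllability index $k$, with bounded randomized inputs, $N$ exact state observations, and disturbances of Hölder smoothness $s$.

Suppose the disturbance is fixed in advance, sampling times are unrestricted, and $N$ exceeds a constant. The minimax error for the state matrix is of order $\min\{N,T\}^{-1/2}$ if $s\le k-\frac12$, and of order $N^{-1/2}\max\{1,N/T\}^{k-s}$ if $k-\frac12<s<k$. If $s\ge k$, a constant number of observations achieves any prescribed accuracy. For $s\ne k$ we also obtain matching bounds when the adversary reacts to the input after a delay and the samples have a minimum spacing that is small relative to this delay. At $s=k$, with a fixed number of observations, the optimal error is the inverse square root of the logarithm of the ratio of delay to spacing.

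## 1 Introduction

A physical system runs in continuous time, while a learner records its state only finitely often. Zhou, Li and Zhang [18] analyzed identification under this constraint for
$$dX_t=(AX_t+BU_t)\,dt+dW_t ,$$
where $W$ is a Brownian motion. For stable systems they obtained error $O(T^{-1/2})$ from $O(T)$ samples. They also proved an $\Omega(T^{-1/2})$ lower bound that holds however many sampling times are prescribed. They left the extension to deterministic or adversarial noise open.

In discrete time, random inputs recover the $T^{-1/2}$ rate under arbitrary bounded disturbances [8, 15]. Continuous time adds a choice that those results do not address: the learner can probe on any time scale. A short probe leaves the disturbance little time to vary, but it also leaves the input little time to spread through the system. This leads to the following question.

> *Against an adversarial disturbance, when can additional or better placed observations beat the $T^{-1/2}$ rate, and by how much?*

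The answer depends on how the smoothness $s$ of the disturbance compares with the controllability index $k$. A pulse of length $\tau$ reveals all of $A$ only through a response of size $\tau^{k+1}$. Over the same interval, the disturbance has an unpredictable effect of size $\tau^{s+1}$. At most $\min\{N,T/\tau\}$ such pulses can be observed, which suggests the information measure
$$I(\tau)=\min\{N,T/\tau\}\,\tau^{2(k-s)}. \tag{1}$$
We show that for $s\neq k$ no algorithm improves on the best single scale by more than a constant factor. At $s=k$, choosing the scale at random does better than (1) predicts.

Our contributions concern stable controllable systems with bounded inputs and exact observations. The precise conditions are in Assumptions 1 and 2.

1. Let the adversary have reaction delay $\rho$, and let samples be at least $h$ apart. For $s\neq k$, the minimax error for $A$ is of order $\min\{1,\inf_{h\le\tau\le\rho}I(\tau)^{-1/2}\}$ (Theorems 2 and 4). The lower bound allows adaptive inputs and adaptive sampling times, and it holds in every neighborhood of every stable controllable system.
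2. For a disturbance fixed in advance and $h=0$, the $T^{-1/2}$ barrier persists for arbitrarily many samples exactly when $s\le k-\frac12$. A bounded number of samples gives arbitrarily small error exactly when $s\ge k$.
3. At $s=k$, a fixed and sufficiently large number of observations gives minimax error $\Theta(1/\sqrt{\log(\rho/h)})$ (Theorem 5). The same law holds for estimating $B$ from $3p$ observations under merely bounded disturbances, where $p$ is the number of inputs.

## 2 Related Works

**System Identification.** Finite sample bounds under stochastic noise are known in discrete time [16] and in continuous time [2, 18]. Random inputs as a defense against arbitrary noise appear in [7]. They are used to estimate the Markov parameters of discrete-time systems in [8, 15], and our upper bound follows this approach. We combine it with exact discretization as in [18], written in the delta-operator form of [12]. Annihilating polynomial perturbations is also a known device [5].

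Without randomization, bounded disturbances cause an error that does not vanish [17]. Kim and Lavaei [10] obtain exact recovery in discrete time when attacks are intermittent, whereas our disturbances may act at all times. Gillberg and Gustafsson [6] study narrow-band contamination of a Gaussian continuous-time model without inputs. Peregudin and Dinh [13] relate the controllability index to the duration of deterministic experiments for robust stabilization.

For continuous-time systems under adversarial disturbances, Li et al. [11] prove regret bounds with known dynamics. They assume that the disturbance and its derivative are bounded, which corresponds to $s=1$ here. We know of no earlier minimax rates for identification in this setting from finitely many observations.

**Randomized Approximation and Selective Prediction.** Randomization gains a factor $N^{-1/2}$ in the integration of Hölder functions [1], and our intermediate regime has a similar form. The random choice of scale in Section 5 comes from Drucker [4]. He showed that the average of an arbitrary bounded sequence of length $n$ over a suitably chosen future window can be predicted with squared error $O(1/\log n)$. Qiao and Valiant [14] proved the matching lower bound with a multiscale construction. Their predictor is passive. Our lower bounds must also hide a signal that the learner steers through its inputs.

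## 3 Problem Setups and Notations

### 3.1 Linear Systems with Adversarial Disturbances

We consider
$$\dot X_t=AX_t+BU_t+w_t,\qquad X_0=0,\qquad t\in[0,T],$$
with $X_t\in\mathbb R^d$ and $U_t\in\mathbb R^p$. Write $\mathcal C_k(A,B)=[B,AB,\dots,A^{k-1}B]$. The controllability index is the least $k$ for which this matrix has rank $d$. A matrix is stable if all its eigenvalues have negative real part.

**Assumption 1.** The pair $(A,B)$ lies in a known compact set $\Theta$. Every pair in $\Theta$ has $A$ stable and controllability index at most $k$. Some interior point of $\Theta$ has index exactly $k$.

Every sufficiently small closed ball around a stable controllable system satisfies this assumption. By compactness, $\|e^{At}\|\le Ce^{-ct}$ uniformly on $\Theta$.

For $s=r+\beta$, with $r\ge0$ an integer and $0<\beta\le1$, put
$$\|w\|_s=\max_{i\le r}\|w^{(i)}\|_\infty+\sup_{t\ne t'}\frac{\|w^{(r)}_t-w^{(r)}_{t'}\|}{|t-t'|^\beta},$$
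and put $\|w\|_0=\|w\|_\infty$. Thus $s=0$ means bounded, and $s=1$ means bounded and Lipschitz.

**Definition 1.** An *adversary with delay $\rho$* maps each input $U$ to a disturbance with $\|w\|_s\le1$. For every $t\ge0$, the restriction of $w$ to $[0,t+\rho]$ may depend on the input only through its values on $(0,t]$. The adversary is *oblivious* if $w$ does not depend on $U$.

The adversary may know the system and the algorithm, but not the algorithm's random seed.

### 3.2 Finite Observations

**Definition 2.** Set $t_0=0$. At step $i\le N$, an *algorithm* uses its seed and its earlier observations to choose a time $t_i\in(t_{i-1},T]$ with $t_i-t_{i-1}\ge h$. It also chooses an input with $\|U_t\|\le1$ on $(t_{i-1},t_i]$. It then observes $X_{t_i}$. After at most $N$ steps it outputs an estimate.

All maps are assumed measurable. The minimax error is
$$\mathcal E=\inf_{\text{algorithm}}\ \sup_{(A,B)\in\Theta,\ \text{adversary}}\ \mathbb E\|\hat A-A\|.$$
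Let $q=\lfloor s\rfloor+1$ and $N_0=p(q+k+2)$.

**Assumption 2.** We have $T\ge1$, $N\ge N_0$, $0<\rho\le1$ and $0\le h\le c_0\rho$. Here $c_0\le1/(4N_0)$ is a sufficiently small constant.

**Other Notations.** Vector norms are Euclidean and matrix norms are spectral. The constants $c,C,c_0$, and those implicit in $\asymp$, depend only on $\Theta,d,p,k,s$. A subscript $N$ permits dependence on $N$. We write
$$\mathcal I=\sup\{I(\tau):h\le\tau\le\rho,\ \tau>0\}.$$

## 4 Minimax Rates for System Identification

### 4.1 Algorithm Design

The algorithm repeats a short experiment, which we call a *block*. A block has a step $\tau$, a pulse time $b$, an input coordinate $\ell$ and a sign $\eta$. It applies the input $\eta e_\ell$ on $(b,b+\tau]$ and zero input otherwise. It observes
$$x_i=X_{b+i\tau},\qquad -q\le i\le k+1 .$$
Let $P$ be the polynomial of degree at most $q$ with $P(i)=x_i$ for $-q\le i\le0$. For $0\le j\le k$, define
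$$\Lambda_j(x)=\sum_{i=0}^j(-1)^{j-i}\binom ji\bigl(x_{i+1}-P(i+1)\bigr),\qquad Y_j=\eta\,\tau^{-j-1}\Lambda_j(x).$$
The linear functional $\Lambda_j$ annihilates polynomials of degree at most $q$. The statistic $Y_j$ estimates a Markov parameter of the exactly discretized pair
$$D=\frac{e^{A\tau}-I_d}{\tau},\qquad H=\frac1\tau\int_0^\tau e^{At}B\,dt .$$

**Lemma 1.** *Let $\tau\le c_0\rho$. Let $Z$ solve $\dot Z=AZ+w$ and agree with $X$ at the first observation of the block, and put $z_i=Z_{b+i\tau}$. Then $z$ is determined by the input up to time $b$, and*
$$Y_j=D^jHe_\ell+\eta\,\tau^{-j-1}\Lambda_j(z),\qquad \|\Lambda_j(z)\|\le C\tau^{s+1}.$$

**Algorithm 1** (input: a scale $\tau_*\in[h,\rho]$ with $\tau_*>0$).

1. Set $\tau=\max\{h,c_0\tau_*\}$ and $n=\lfloor\min\{N,T/\tau\}/N_0\rfloor$.
2. On the grid $\tau,2\tau,\dots,nN_0\tau$, run $n$ blocks for each $\ell\le p$, one after another, with independent uniform signs.
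3. Let column $\ell$ of $\bar Y_j$ be the average of $Y_j$ over the blocks with coordinate $\ell$.
4. Output a pair in $\Theta$ that minimizes $\max_{j\le k}\|\bar Y_j-D^jH\|$.

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2, let $s\ge0$ and $0<\delta<\frac12$. For every system in $\Theta$ and every adversary with delay $\rho$, Algorithm 1 satisfies*
$$\|\hat A-A\|\le C\sqrt{\frac{\log(1/\delta)}{I(\tau_*)}}$$
*with probability at least $1-\delta$. Consequently $\mathcal E\le C\min\{1,\mathcal I^{-1/2}\}$.*

The proof is in Appendix A. The random signs make the errors in Lemma 1 martingale differences. The next lemma transfers the resulting bound to $A$.

**Lemma 3.** *For $\tau\le c_0$ and any two pairs $(A,B),(A',B')\in\Theta$,*
$$\|A'-A\|\le C\max_{j\le k}\|(D')^jH'-D^jH\|.$$

### 4.2 Lower Bound

**Theorem 4 (Lower bound).** *Under Assumptions 1 and 2, let $s\ne k$. For every algorithm there are a system in $\Theta$ and an adversary with delay $\rho$ such that*
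$$\mathbb P\Bigl[\|\hat A-A\|\ge c\min\{1,\mathcal I^{-1/2}\}\Bigr]\ge\frac13 .$$
*If $\rho=1$ or $s>k$, the adversary can be taken oblivious. For $s=k$ and $h>0$, the statement holds with an additional factor $\log^{-3/2}(\rho/h)$ in the error.*

Thus $\mathcal E\asymp\min\{1,\mathcal I^{-1/2}\}$ for $s\ne k$, and oblivious adversaries give the same rates as $\rho=1$. For oblivious adversaries and $h=0$ we obtain the following table. The case $s=k$ uses Theorem 5 below.

| Smoothness | Order of the minimax error |
|---|---|
| $0\le s\le k-\frac12$ | $\min\{N,T\}^{-1/2}$ |
| $k-\frac12<s<k$ | $N^{-1/2}\max\{1,N/T\}^{k-s}$ |
| $s\ge k$ | $0$ |

The last entry is an infimum: each positive accuracy is attained by some algorithm with $N_0$ observations.

We prove Theorem 4 in Appendix B and outline the argument here. A suitable perturbation of $A$ changes the trajectory by a signal with $k+1$ bounded derivatives. The adversary cancels the slow part of this signal after its delay. We hide the remainder in a random spline series with bounded coefficients at all dyadic scales.

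The difficulty is that the learner chooses both the signal and the sampling times after seeing part of the disturbance. We therefore expand the signal so that each spline coefficient is determined *before the support of that spline begins*. Each observation then meets fresh random coefficients, shifted by amounts already determined. This avoids logarithmic losses, even at $s=k-\frac12$.

**Remark 1 (The effect of the delay).** For bounded disturbances and $N\ge T/\rho$, the error is of order $\min\{1,\rho^{1/2-k}T^{-1/2}\}$. The discrete-time rate $T^{-1/2}$ therefore has no counterpart that is uniform in the adversary's reaction time.

## 5 Identification from a Constant Number of Observations

At $s=k$, signal and disturbance have the same size at every scale. However, a bounded function cannot fluctuate strongly at all scales at once. The learner can exploit this by keeping its scale secret.

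**Algorithm 2** (for $s=k$ and $h>0$).

1. Draw $\tau$ uniformly from $\{h,2h,4h,\dots\}\cap[h,c_0\rho]$. Independently draw $b_0$ uniformly from $[\rho/4,\rho/2]$.
2. On the grid $b_0+\tau,\dots,b_0+N_0\tau$, run one block for each $\ell\le p$, with $\eta=1$.
3. Form the estimate as in Algorithm 1.

**Theorem 5 (Critical smoothness).** *Under Assumptions 1 and 2, let $s=k$ and $h>0$. Then*
$$\frac{c_N}{\sqrt{\log(\rho/h)}}\le\mathcal E\le\frac{C}{\sqrt{\log(\rho/h)}},$$
*and Algorithm 2 attains the upper bound with $N_0=p(2k+3)$ observations. The same two bounds hold for the minimax error in estimating $B$ when $s=0$, for every $N\ge3p$. For $\rho=1$, both lower bounds hold with oblivious adversaries.*

For example, if $B$ has full row rank and the disturbance is bounded and Lipschitz, then $5p$ observations determine $A$ to any prescribed expected accuracy $\epsilon$. The price is time resolution. For fixed $N$ and small $\epsilon$, it is necessary and sufficient that $\log(\rho/h)$ be of order at least $\epsilon^{-2}$.

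**Proof Sketch of Theorem 5.** The error of a block is essentially a wavelet coefficient of a bounded function. Plancherel's theorem bounds its mean square over $J$ scales by $C/J$. For the lower bound, we give each of $J$ scales amplitude of order $J^{-1/2}$. Such a series has a large supremum, so we stop it wherever it grows too large. We then show that a fixed number of adaptive observations is unlikely to notice the stopping. Full proofs are in Appendices A.3 and B.5.

## 6 Conclusions, Limitations and Future Directions

For stable controllable systems with bounded inputs, the $T^{-1/2}$ barrier of [18] extends to oblivious disturbances of smoothness at most $k-\frac12$. Above this threshold, faster sampling helps. From smoothness $k$ onward, accuracy is limited by time resolution even when the number of observations stays fixed.

Our observations are exact, and the algorithms know $s$, $k$ and $\Theta$. We do not track the dependence of constants on dimension or conditioning. At $s=k$ the rate is sharp for fixed $N$, but when $N$ grows our bounds leave a gap of at most $\log^{3/2}(\rho/h)$. We prove no regret bounds. Sensor noise and the consequences for online control are natural next questions.

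## A Proofs of the Upper Bounds

### A.1 Proofs of Lemmas 1 and 3

**Proof of Lemma 1.** The block ends at $b+(k+1)\tau\le b+\rho$. Hence $w$ and $Z$ on the block are determined by the input up to time $b$.

The difference $x_i-z_i$ is zero for $i\le0$. For $i\ge1$ it equals $\eta\tau(I_d+\tau D)^{i-1}He_\ell$. The binomial theorem gives $\Lambda_j(x-z)=\eta\tau^{j+1}D^jHe_\ell$, which proves the identity.

Stability gives $\|X_t\|\le C$, so $Z$ is bounded on the block. Repeated use of $\dot Z=AZ+w$ gives $\|Z\|_{s+1}\le C$ there. Thus $Z$ is within $C\tau^{s+1}$ of its Taylor polynomial of degree $\lceil s\rceil\le q$, which $\Lambda_j$ annihilates. ∎

**Proof of Lemma 3.** Uniformly on $\Theta$, we have $D=A+O(\tau)$ and $H=B+O(\tau)$. For small $c_0$, compactness therefore bounds the $d$-th singular value of $\mathcal C_k(D,H)$ away from zero. For $j<k$,
$$(D'-D)D^jH=\bigl((D')^{j+1}H'-D^{j+1}H\bigr)-D'\bigl((D')^jH'-D^jH\bigr).$$
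This gives the asserted bound for $\|D'-D\|$. With $\kappa=\max_\Theta\|A\|$, the exponential series gives
$$\|(D'-D)-(A'-A)\|\le(e^{\kappa\tau}-1)\|A'-A\|\le\tfrac12\|A'-A\|.$$
Hence $\|A'-A\|\le2\|D'-D\|$. ∎

### A.2 Proof of Theorem 2

We have $h\le\tau\le c_0\rho$, so $T/\tau\ge N_0$. It follows that $n\ge\min\{N,T/\tau\}/(2N_0)$ and that the schedule is admissible.

By Lemma 1, the error of $Y_j$ in a block is a fresh uniform sign times a vector determined by earlier signs. This vector has norm at most $C\tau^{s-j}\le C\tau^{s-k}$. Apply Azuma's inequality to each entry and take a union bound. With probability at least $1-\delta$,
$$\max_{j\le k}\|\bar Y_j-D^jH\|\le C\tau^{s-k}\sqrt{\frac{\log(1/\delta)}n}\le C\sqrt{\frac{\log(1/\delta)}{I(\tau)}} .$$
The Markov parameters of the output pair differ from the true ones by at most twice this amount. Now apply Lemma 3, and note that $I(\tau)\ge cI(\tau_*)$ because $c_0\tau_*\le\tau\le\tau_*$.

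Integrating the tail bound, optimizing over $\tau_*$ and using the boundedness of $\Theta$ gives the bound on $\mathcal E$. ∎

### A.3 Proof of the Upper Bound in Theorem 5

Here $q=k+1$. Let $J\ge c\log(\rho/h)$ be the number of possible scales. The experiment ends before time $\rho$. On $[0,\rho]$, the function
$$\xi_t=\int_0^te^{A(t-r)}w_r\,dr$$
does not depend on $(\tau,b_0)$. It satisfies $\|\xi\|_{k+1}\le C$.

In each block, $Z-\xi$ is a bounded free response to earlier pulses. It contributes $O(\tau^{k+2})$ to $\Lambda_j(z)$. By Lemma 1, the error of $Y_j$ is $O(\tau)$ for $j<k$. By Taylor's formula with integral remainder, the error of $Y_k$ is
$$O(\tau)+R(b,\tau),\qquad R(b,\tau)=\int u(b+\tau x)\Psi(x)\,dx,\qquad u=\xi^{(k+1)}\mathbf 1_{[0,\rho]}.$$
Here $\Psi(x)=\Lambda_k\bigl((\cdot-x)_+^k\bigr)/k!$ has bounded variation and is supported in $[-q,k+1]$. Its integral is zero because $\Lambda_k$ annihilates polynomials of degree $k+1$.

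Consequently $|\hat\Psi(\omega)|\le C\min\{|\omega|,|\omega|^{-1}\}$. The sum of $|\hat\Psi(\tau\omega)|^2$ over our dyadic scales is thus bounded uniformly in $\omega$. Given $\tau$, the density of $b$ is at most $4/\rho$. Plancherel's theorem yields
$$\mathbb E\|R(b,\tau)\|^2\le\frac4{\rho J}\sum_\tau\int_{\mathbb R}\|R(b,\tau)\|^2\,db\le\frac{C}{\rho J}\int\|u\|^2\le\frac CJ .$$
Also $\mathbb E\tau^2\le C/J$. Lemma 3 now gives $\mathbb E\|\hat A-A\|\le C/\sqrt J$.

To estimate $B$ when $s=0$, run the same blocks with $k$ replaced by $0$ and $q=1$, and output $\hat B=\bar Y_0$. This uses $3p$ observations. The same calculation applies, and $H=B+O(\tau)$. ∎

## B Proofs of the Lower Bounds

Put $m=k+1$. When $s>k$, the function $I$ is decreasing, so $\mathcal I$ does not depend on $\rho$. In that case we take $\rho=1$ throughout. Inputs are extended by zero outside the experiment.

### B.1 Reduction to Hiding a Smooth Signal

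Fix an interior point $(A,B)$ of $\Theta$ with index exactly $k$. Let $X^\circ[U]$ be its response to $U$ when $w=0$.

**Lemma 6.** *There are constants $\epsilon_0,c_1>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. There is a pair $(A',B)\in\Theta$ with $\|A'-A\|=\epsilon$, and a causal map $U\mapsto g=g[U]$ with*
$$g=0\text{ on }(-\infty,0],\qquad\|g^{(r)}\|_\infty\le C\epsilon\rho^{m-r}\quad(0\le r\le m). \tag{2}$$
*For every $\xi$ with $\xi_0=0$ and $\|\xi\|_{s+1}\le c_1$, there are two adversaries with delay $\rho$ under which, for every input,*
$$X=X^\circ[U]+\xi\quad\text{for }(A,B),\qquad X=X^\circ[U]+\xi+g[U]\quad\text{for }(A',B).$$
*Both adversaries are oblivious if $\rho=1$.*

**Proof.** Choose a unit vector $v$ with $v^{\mathrm T}A^jB=0$ for $0\le j\le k-2$, and put $A'=A+\epsilon vv^{\mathrm T}$. By induction, $(A')^jB=A^jB$ for $j\le k-1$. Hence $G(t)=(e^{A't}-e^{At})B$ satisfies $G^{(j)}(0)=0$ for $j<k$. Duhamel's formula and uniform stability give $\|G^{(j)}(t)\|\le C\epsilon e^{-ct}$ for $j\le m$.

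The difference between the two disturbance-free responses is $f(t)=\int_0^tG(t-r)U_r\,dr$, extended by zero to $t<0$. Differentiation gives
$$f^{(j)}=G^{(j)}*U\quad(j\le k),\qquad f^{(m)}=G^{(k)}(0)U+G^{(m)}*U .$$
Therefore $\|f\|_m\le C\epsilon$.

If $\rho=1$, put $g=f$. Otherwise put
$$g(t)=\sum_{i=0}^m(-1)^i\binom mif(t-i\rho).$$
In both cases (2) holds, in the second by the standard bounds on finite differences.

The function $\tilde f=f-g$ is either zero or a combination of copies of $f$ delayed by at least $\rho$. The latter case occurs only when $s\le k$, so $\|\tilde f\|_{s+1}\le C\epsilon$. With $\xi'=\xi-\tilde f$, define
$$w=\dot\xi-A\xi,\qquad w'=\dot\xi'-A'\xi'.$$
For small $c_1$ and $\epsilon_0$, both have $\|\cdot\|_s$-norm at most one. They respect the delay and produce the stated trajectories. ∎

The algorithm knows $X^\circ[U]$. To estimate $A$ with error below $\epsilon/2$, it must therefore distinguish the observation models
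$$\mathsf H_0:\ \xi(t_i),\qquad\qquad \mathsf H_1:\ \xi(t_i)+g[U](t_i).$$

**Remark 2.** The same construction shows that randomization is necessary for $s\le k$. Run a deterministic algorithm on $(A,B)$ with $w=0$, and let $U$ be its input. For $(A',B)$ with a small constant $\epsilon$, the fixed disturbance corresponding to $\xi'=-f[U]$ produces identical observations.

### B.2 A Testing Lemma

Let $\phi$ be the cardinal B-spline of order $\nu=k+q+3$. We use the following standard facts [3].

- It is of class $C^{\nu-2}$, positive on $(0,\nu)$ and zero elsewhere.
- Its integer translates are linearly independent and sum to one. Their locally finite combinations include all polynomials of degree less than $\nu$.
- The function $\phi(t)$ is a linear combination of $\phi(2t-i)$ for $0\le i\le\nu$.

Put $\tau_j=2^{-j}\rho$ and $\phi_{j,l}(t)=\phi(t/\tau_j-l)$. For weights $\lambda_j>0$ and $J\le\infty$, define
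$$\xi=\sum_{j=0}^J\xi_j,\qquad\xi_j=\sum_{l\ge0}a_j\zeta_{j,l}\phi_{j,l},\qquad a_j=\lambda_j\tau_j^{s+1}. \tag{3}$$
The coordinates of the vectors $\zeta_{j,l}\in\mathbb R^d$ are independent, with density $\mu(x)=\cos^2(\pi x/2)$ on $[-1,1]$.

At most $\nu$ splines of each level are nonzero at any point. Hence $\|\xi_j^{(r)}\|_\infty\le C\lambda_j\tau_j^{s+1-r}$ for $r\le\nu-2$. Write $s+1=r+\beta$ with $r$ an integer and $0<\beta\le1$. The increment of $\xi_j^{(r)}$ over a distance $x$ is at most $C\lambda_j\min\{\tau_j^\beta,x\tau_j^{\beta-1}\}$. Summing over $j$ shows that every realization satisfies $\xi(0)=0$ and
$$\|\xi\|_{s+1}\le C\sum_j\lambda_j,\qquad\text{and}\qquad\|\xi\|_{s+1}\le C\sup_j\lambda_j\ \text{ if }s\notin\mathbb Z. \tag{4}$$

We say that $t_i$ *touches* $\phi_{j,l}$ if $\phi_{j,l}(t_i)>0$. The spline is *new* at step $i$ if no earlier observation touched it.

A *hiding rule* assigns, at step $i$, a vector $c_{j,l}$ to every new spline of (3) touched by $t_i$. It may use only $t_1,\dots,t_i$ and the input up to $t_i$. It must ensure that
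$$g(t_i)=\sum_{j,l}c_{j,l}\phi_{j,l}(t_i).$$
Its *cost* is $S=\sum\|c_{j,l}\|^2/a_j^2$, summed over all touched splines.

**Lemma 7.** *Suppose a hiding rule has $S\le1/100$ for all admissible inputs and sampling times. Then, under the prior (3), the laws of the algorithm's output under $\mathsf H_0$ and $\mathsf H_1$ are within total variation distance $1/5$.*

**Proof.** Condition on the algorithm's seed. When a spline is first touched, reveal $\zeta_{j,l}$ under $\mathsf H_0$ and $\zeta_{j,l}+c_{j,l}/a_j$ under $\mathsf H_1$. The observations are the same function of the revealed vectors under both hypotheses. It thus suffices to compare the laws of these vectors.

Given the history before step $i$, the new splines and their shifts are determined. Their coefficients $\zeta_{j,l}$ are still independent with the original law.

For a scalar shift $y$, the Hellinger affinity satisfies
$$1-\int\sqrt{\mu(x)\mu(x-y)}\,dx\le\frac{y^2}2\int\bigl((\sqrt\mu)'\bigr)^2=\frac{\pi^2y^2}8\le2y^2 .$$
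Affinity is multiplicative over countable products [9]. The conditional affinity at step $i$ is therefore at least $1-2S_i$, where $S_i$ is the cost of that step.

We claim that the conditional affinity of all steps from $i$ onward is at least
$$1-2\Bigl(\frac1{100}-\sum_{i'<i}S_{i'}\Bigr).$$
This is clear after the last step. The affinity from step $i$ is the integral of the affinity from step $i+1$ against the geometric mean of the two laws at step $i$. That measure has mass at least $1-2S_i$, and $S_i$ is determined before the step. The claim follows by backward induction and the inequality $(1-x)(1-y)\ge1-x-y$ for $x,y\ge0$.

The total affinity is at least $49/50$. The total variation distance is therefore at most $\sqrt{1-(49/50)^2}<1/5$. Averaging over the seed finishes the proof. ∎

### B.3 A Causal Spline Expansion

**Lemma 8.** *Let $g$ satisfy (2). There are vectors $c_{j,l}$, for $j,l\ge0$, each determined by $g$ on $(-\infty,l\tau_j]$, such that for every finite $J$,*
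$$\|c_{j,l}\|\le C\epsilon\tau_j^m,\qquad\Bigl\|g-\sum_{j\le J}\sum_lc_{j,l}\phi_{j,l}\Bigr\|_\infty\le C\epsilon\tau_J^m. \tag{5}$$
*If $m\ge2$, they also satisfy*
$$\sum_{j\ge0}\ \sum_{l\tau_j\le T}\tau_j^{1-2m}\|c_{j,l}\|^2\le C\epsilon^2T. \tag{6}$$

**Proof.** Expand a polynomial $P$ of degree at most $m$ in the integer translates of $\phi$. The coefficient of $\phi$ is a linear functional of $P$. By Lagrange interpolation, it equals $\sum_{i=0}^m\alpha_iP(-i)$ for fixed numbers $\alpha_i$. By translation and scaling, the operator
$$Q_jg=\sum_{l\in\mathbb Z}\Bigl(\sum_{i=0}^m\alpha_i\,g\bigl((l-i)\tau_j\bigr)\Bigr)\phi_{j,l}$$
reproduces polynomials of degree at most $m$. It is local and uniformly bounded, so Taylor's theorem gives $\|g-Q_jg\|_\infty\le C\epsilon\tau_j^m$.

Let $c_{0,l}$ be the coefficients of $Q_0g$. These are $O(\epsilon\rho^m)$ by (2). For $j\ge1$, let $c_{j,l}$ be the coefficients of $Q_jg-Q_{j-1}g$ in the splines of level $j$. The partial sums telescope to $Q_Jg$.

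The refinement of $\phi_{j-1,l'}$ involves $\phi_{j,l}$ only when $2l'\le l\le2l'+\nu$. Hence, for $j\geq1$, the vector $c_{j,l}$ is a combination of boundedly many values $g((l-i)\tau_j)$ with $i\ge0$. The weights depend only on the parity of $l$. This proves causality and shows that coefficients with $l\le0$ vanish.

By linear independence, these combinations annihilate polynomials of degree at most $m$. Taylor's formula therefore gives
$$c_{j,l}=\tau_j^{m-1/2}\int g^{(m)}\Psi_{j,l},\qquad\Psi_{j,l}(t)=\tau_j^{-1/2}\Psi^{[l\bmod2]}(t/\tau_j-l).$$
The two fixed kernels $\Psi^{[0]},\Psi^{[1]}$ are bounded, have compact support in $(-\infty,0]$, and have integral zero. This proves (5).

If $m\ge2$, the kernels are Lipschitz. For $j'=j+\Delta\ge j$, the zero integral then gives
$$|\langle\Psi_{j,l},\Psi_{j',l'}\rangle|\le C2^{-3\Delta/2}.$$
In this block of the Gram matrix, each row has at most $C2^\Delta$ nonzero entries and each column at most $C$. Schur's test bounds the norm of the block by $C2^{-\Delta}$. The whole Gram matrix is thus bounded, so the system satisfies Bessel's inequality with a constant.

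Apply that inequality to $g^{(m)}\mathbf 1_{[0,T]}$. This bounds the terms with $j\ge1$ in (6) by $C\epsilon^2T$. Level zero contributes at most $C\epsilon^2\rho(T/\rho+1)\le C\epsilon^2T$. ∎

### B.4 Proof of Theorem 4

If $s>k$ and $h=0$, then $\mathcal I=\infty$ and there is nothing to prove. We exclude this case.

**The hiding rule.** A spline touched by $t_i$ has $l\tau_j<t_i$. For $J=\infty$, Lemma 8 therefore gives a hiding rule directly.

If $h>0$, we may instead let $J$ be the least integer with $\nu\tau_J\le h$, so that $\tau_J\asymp h$. Add $(g-Q_Jg)(t_i)$ to the coefficient of each level-$J$ spline touched by $t_i$. These splines have $l\geq0$, sum to one at $t_i$, and are touched by no other observation. We again obtain a hiding rule with $\|c_{j,l}\|\le C\epsilon\tau_j^m$.

At level $j$, at most $\nu\min\{N,T/\tau_j\}$ splines are touched. Both rules consequently satisfy
$$S\le C\epsilon^2\sum_{j\le J}\lambda_j^{-2}I(\tau_j). \tag{7}$$

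**Case 1: $s\notin\{k-\frac12,k\}$.** Use the finite value of $J$ if $h>0$, and $J=\infty$ otherwise. The sequence $I(\tau_j)$ consists of at most two geometric progressions, with ratios $2^{-2(k-s)}$ and $2^{1-2(k-s)}$. Neither ratio is one, and the sequence is eventually decreasing when $J=\infty$. Hence
$$\Sigma:=\sum_{j\le J}I(\tau_j)^{1/3}\le C\max_{j\le J}I(\tau_j)^{1/3}\le C\mathcal I^{1/3}.$$
Take $\lambda_j=c\,I(\tau_j)^{1/3}/\Sigma$ with $c$ small. By (4), $\|\xi\|_{s+1}\le c_1$. By (7),
$$S\le C\epsilon^2\Sigma^3\le C\epsilon^2\mathcal I .$$

**Case 2: $s=k-\frac12$.** Take $J=\infty$ and all $\lambda_j$ equal to a small constant. The second bound in (4) gives $\|\xi\|_{s+1}\le c_1$. Inequality (7) gives $S\le C\epsilon^2N\rho$, and (6) gives $S\le C\epsilon^2T$. Since $\mathcal I=\min\{N\rho,T\}$, we again have $S\le C\epsilon^2\mathcal I$.

**Case 3: $s=k$ and $h>0$.** Use the weights of Case 1. Now $\Sigma\le C(J+1)\mathcal I^{1/3}$, so $S\le C\epsilon^2\mathcal I\log^3(\rho/h)$.

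**Conclusion.** Take $\epsilon=c\min\{1,\mathcal I^{-1/2}\}$, multiplied by $\log^{-3/2}(\rho/h)$ in Case 3. For small $c$, Lemmas 6 and 7 give
$$\mathbb P_0\bigl[\|\hat A-A\|\ge\epsilon/2\bigr]+\mathbb P_1\bigl[\|\hat A-A'\|\ge\epsilon/2\bigr]\ge\frac45 .$$
One of the two probabilities is at least $2/5$. It is an average over $\xi$, so some fixed realization gives probability at least $1/3$. Lemma 6 turns that realization into the required adversary. ∎

### B.5 Proof of the Lower Bound in Theorem 5

Let $s=k$, and let $J$ be the least integer with $\nu\tau_J\le h$. In (3), take
$$\lambda_j=\lambda=\frac a{\sqrt{J+1}},$$
where $a$ is a small constant divided by $N$. This prior need not satisfy $\|\xi\|_m\le c_1$. We first analyze its two observation models and then modify it.

For each step $i$, let $j_i\le J$ be the least $j\ge0$ with $\nu\tau_j\le t_i-t_{i-1}$. Every spline of level at least $j_i$ touched by $t_i$ vanishes on $(-\infty,t_{i-1}]$. In particular, it is new and has $l\ge0$.

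**Step 1: a sparse hiding rule.** We construct combinations $\gamma_i$ of the splines touched so far, starting from $\gamma_0=0$. We maintain two properties:

- The derivatives of $g-\gamma_i$ of orders $0,\dots,m-1$ vanish at $t_i$.
- The bound $\|\gamma_i^{(m)}\|_\infty\le C_N\epsilon$ holds.

At step $i$, we have
$$\|(g-\gamma_{i-1})^{(r)}(t_i)\|\le C_N\epsilon\tau_{j_i}^{m-r}\qquad(r<m).$$
If $j_i\ge1$, this follows from Taylor's theorem at $t_{i-1}$, since $t_i-t_{i-1}<2\nu\tau_{j_i}$. If $j_i=0$, all previously touched splines vanish near $t_i$, and it follows from (2).

Take the Taylor polynomial of $g-\gamma_{i-1}$ of degree $m-1$ at $t_i$, and expand it in the splines of level $j_i$. Keep the at most $\nu$ terms touched by $t_i$. Their coefficients are at most $C_N\epsilon\tau_{j_i}^m$ in norm. The discarded terms vanish at $t_i$ together with their derivatives of order less than $m$.

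Add the kept terms to $\gamma_{i-1}$ to obtain $\gamma_i$, and assign zero to all other new splines. Both properties persist, with the constant growing by a bounded factor at each of the $N$ steps. This is a hiding rule of cost $S\le C_N\epsilon^2/\lambda^2$. Lemma 7 therefore applies with $\epsilon=c_N\lambda$.

**Step 2: stopping the series.** Write $\xi_{\le j}$ for the partial sums of (3). They satisfy
$$\|\xi_j^{(m)}\|_\infty\le C\lambda,\qquad\|\xi_{\le j}^{(m+1)}\|_\infty\le C\lambda/\tau_j. \tag{8}$$
Fix a small constant $\theta>0$. Build $\bar\xi$ level by level, starting from $\bar\xi_{\le-1}=0$. Keep the term $(j,l)$ only if $\|\bar\xi^{(m)}_{\le j-1}\|\le2\theta$ throughout the support of $\phi_{j,l}$.

By induction, $\|\bar\xi^{(m)}\|_\infty\le2\theta+C\lambda$. The lower derivatives are at most $C\lambda$, by geometric summation. For small $\theta$ and $a$, every realization satisfies $\|\bar\xi\|_m\le c_1$, so Lemma 6 applies to $\bar\xi$.

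Define $V(t)=\max_{j\le J}\|\xi_{\le j}^{(m)}(t)\|$. We claim that
$$V(t)\le\theta\quad\Longrightarrow\quad\bar\xi(t)=\xi(t). \tag{9}$$
We show by induction that $\bar\xi_{\le j}=\xi_{\le j}$ within distance $\nu\tau_j$ of $t$. All terms of level zero are kept. For $j\ge1$, a level-$j$ support meeting this interval lies within distance $2\nu\tau_j=\nu\tau_{j-1}$ of $t$. There, the induction hypothesis and (8) give
$$\|\bar\xi_{\le j-1}^{(m)}\|\le\theta+C\nu\lambda\le2\theta .$$
The term is therefore kept, which proves (9).

**Step 3: the stopping is unlikely to be observed.** Run the algorithm with the unstopped series $\xi$, under either hypothesis. We have $V(t_0)=0$.

For $j<j_i$, we have $t_i-t_{i-1}<\nu\tau_j$. By (8), $\xi_{\le j}^{(m)}$ changes by at most $C\lambda$ between these two times.

For $j\ge j_i$, the vectors $\xi_j^{(m)}(t_i)$ involve only new coefficients. Given the past, they are independent, centered and bounded by $C\lambda$. Doob's inequality bounds the expected maximum norm of their partial sums by $C\lambda\sqrt{J+1}=Ca$.

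It follows that $V(t_i)\le V(t_{i-1})+\Delta_i$, where $\Delta_i\ge0$ and $\mathbb E\Delta_i\le Ca$. By Markov's inequality and our choice of $a$,
$$\mathbb P\Bigl[\max_iV(t_i)>\theta\Bigr]\le\frac{CNa}\theta\le\frac1{20}.$$
Outside this event, (9) and induction on $i$ show that the runs with $\xi$ and $\bar\xi$ coincide.

Under the admissible prior $\bar\xi$, the two output laws are thus within total variation distance $\frac15+\frac2{20}=\frac3{10}$. As in Appendix B.4, some fixed system and adversary force error at least $\epsilon/2$ with probability at least $1/3$. Since $\epsilon=c_N\lambda$ and $J+1\le C\log(\rho/h)$, this proves the lower bound for $A$.

**The matrix $B$.** For $s=0$, perturb $B$ instead of $A$, taking $B'=B+\epsilon e_1e_1^{\mathrm T}$. Then $G(t)=\epsilon e^{At}e_1e_1^{\mathrm T}$, and the proof of Lemma 6 holds with $k$ replaced by $0$ and $m=1$. Lemma 7 and Steps 1–3 apply unchanged with these values. ∎
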